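\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Tree-like resolution complexity of two planar problems:\\ a short proof by self-reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two unsatisfiable CSPs. One encodes Sperner's lemma for the standard triangulation of a triangle with $n$ points on a side. The other asks for one of eight arrows in every cell of an $n\times n$ board, with adjacent arrows at most $45^\circ$ apart and no arrow pointing off the board. Itsykson, Malova, Oparin and Sokolov showed that both have tree-like resolution complexity $2^{\Theta(n)}$. We give a short proof of their theorem. Whichever variable a search tree asks first, duplicating a few rows and columns embeds a slightly smaller copy of the same problem under each of two different answers. The lower bounds $2^{\lfloor (n-2)/4\rfloor}$ and $2^{\lfloor (n-2)/8\rfloor}$ follow by induction for all $n\ge2$.
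\end{abstract}

\section{Introduction}

Tree-like resolution is the proof system that describes backtracking search. Its version for constraint satisfaction problems (CSPs) over a finite alphabet is due to Baker~\cite{Baker}. The size $S_T(F)$ of the smallest tree-like refutation of a CSP $F$ is the size of the smallest decision tree that asks for values of variables until it sees a falsified constraint.

Itsykson, Malova, Oparin and Sokolov~\cite{IMOS} studied this measure for two planar CSPs. The first, $\phi_n$, asks for a Sperner coloring of a triangle with $n$ points on a side that has no trichromatic small triangle. The second, $\psi_n$, asks for a slowly turning field of arrows on an $n\times n$ board that never points off the board. Their main theorem says that $S_T(\phi_n)$ and $S_T(\psi_n)$ are $2^{\Theta(n)}$. For Sperner's lemma the optimal depth was known earlier: Crescenzi and Silvestri~\cite{CS} proved the bound $\Omega(n)$, and Friedl, Ivanyos, Santha and Verhoeven~\cite{FISV} proved the bound $O(n)$. The paper~\cite{IMOS} also contains a separate PPAD-completeness result, which we do not treat.

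The hard part of the theorem is the lower bounds, and the only earlier proof we know is that of~\cite{IMOS}. It uses a game in the style of Pudl\'ak and Impagliazzo~\cite{PI}. The adversary maintains an empty buffer, moves it between free slots, and routes a path past the points already queried. This takes eight invariants for $\phi_n$, and five invariants together with explicit arrow patterns for $\psi_n$.

We replace both strategies with one induction step. Suppose that a tree for $\phi_n$ first asks for the color of a vertex $c$. Take an unknown coloring of the triangle with $n-4$ points on a side, and stretch it by duplicating rows and columns so that all neighbors of $c$ copy the same vertex (Figure~\ref{fig}). Now $c$ lies in no trichromatic triangle, whatever its color. So the subtree under each permitted answer solves the whole smaller problem, and the number of leaves at least doubles as $n$ grows by four. For arrows we stretch by eight, which leaves room to turn the arrow at $c$ gradually into the copied one. The upper bounds are proved in the appendix.

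Several ingredients have been used before. Surrounding a queried vertex by a monochromatic ring is one of the moves in~\cite{IMOS}. There the ring is red, so it becomes an obstacle that the adversary must remember and avoid. Here its color is a variable of the smaller problem, so nothing has to be remembered. Bounding a search tree by induction on its subtrees is standard; see, for example, \cite[Proposition~5]{DM}. Substitutions that turn a grid formula into a smaller copy of itself are used by H\aa stad~\cite{H1,H2} for Tseitin and pigeonhole formulas. The upper bounds use divide and conquer, as in~\cite{FISV,IMOS}.

\section{Preliminaries}

A CSP consists of finitely many variables over an alphabet $W$ of size $k$ and finitely many constraints. Each constraint forbids certain tuples of values of certain variables. An \emph{assignment} gives values to all variables. The CSP is \emph{unsatisfiable} if every assignment falsifies a constraint.

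A \emph{nogood} is a formula $\neg(x_1=a_1\wedge\dots\wedge x_\ell=a_\ell)$. A constraint is written as one nogood for each tuple it forbids. The resolution rule derives $\neg\bigwedge_{a\in W}A_a$ from the $k$ nogoods $\neg(x=a\wedge A_a)$, $a\in W$. We write $S_T(F)$ for the least number of nodes in a derivation tree of the empty nogood from the nogoods of $F$.

In a \emph{contradiction search tree}, each inner node asks for a variable and has one child for each of the $k$ values. Each leaf names a constraint falsified by the answers that lead to it.

\begin{proposition}[\cite{Baker,Hwang}]\label{prop:trees}
For an unsatisfiable CSP $F$, the least number of nodes in a contradiction search tree is $S_T(F)$.
\end{proposition}

Let $[n]=\{1,\dots,n\}$. A \emph{contraction} is a nondecreasing surjection $f\colon[n]\to[n-t]$. Thus $f(1)=1$, $f(n)=n-t$ and $f(i+1)-f(i)\in\{0,1\}$. A contraction merges exactly $t$ of the pairs $\{i,i+1\}$, and any $t$ or fewer of these can be prescribed.

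\section{Tree size lower bounds}\label{sec:lower}

All CSPs below are unsatisfiable. Their boundary constraints restrict each variable $x$ to a nonempty set $D(x)\subseteq W$; away from the boundary $D(x)=W$. An assignment is \emph{legal} if it gives every $x$ a value in $D(x)$.

The induction needs a slightly larger class of trees, in which a query may reveal only part of a value. We partition the alphabet into \emph{types}. For Sperner's lemma each color is its own type. For arrows there are two types, straight and diagonal. A \emph{test} of $x$ is a function on $D(x)$ that gives different answers on values of different types. In a \emph{test tree} for $F$, each inner node performs a test and has one child for each possible answer. Each leaf names a constraint, which must be falsified by every legal assignment that reaches the leaf.

Let $L(F)$ be the least number of leaves in a test tree for $F$. A contradiction search tree becomes a test tree once the branches for values outside the sets $D(x)$ are deleted. Hence $S_T(F)\ge L(F)\ge1$.

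A \emph{reduction} of $G$ to $F$ turns each legal assignment $\beta$ of $G$ into a legal assignment $\alpha$ of $F$ so that two conditions hold.
\begin{itemize}
\item[(R1)] For each variable $x$ of $F$, either $\alpha(x)$ is a constant, or $\alpha(x)=h_x(\beta(y_x))$ for a fixed variable $y_x$ and a fixed map $h_x$ that sends values of different types to values of different types.
\item[(R2)] For each constraint $C$ of $F$ there is a constraint $C'$ of $G$ such that $\beta$ falsifies $C'$ whenever $\alpha$ falsifies $C$. (If $\alpha$ never falsifies $C$, any $C'$ will do.)
\end{itemize}
The reduction \emph{plants} a value $v$ at a variable $c$ if $\alpha(c)=v$ for every $\beta$.

\begin{lemma}\label{lem:double}
Suppose that each constraint of $F$ is satisfied by some legal assignment. Suppose also that for each variable $c$ with $|D(c)|\ge2$ there are two reductions of $G$ to $F$ that plant values of different types at $c$. Then $L(F)\ge2L(G)$.
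\end{lemma}

\begin{proof}
Take a test tree for $F$ with $L(F)$ leaves, and bypass all nodes that have only one child. By the first assumption the root is not a leaf, so it tests some $c$ with $|D(c)|\ge2$. The two planted values lead to different subtrees of the root. It suffices to turn each of them into a test tree for $G$ without adding leaves.

Fix one of the subtrees and the corresponding reduction. Consider a node that applies a test $q$ to $x$. If $\alpha(x)$ is a constant, bypass the node and keep only the child for that constant. Otherwise apply the test $q\circ h_x$ to $y_x$, and delete the branches for answers that are no longer possible. At the leaves replace each $C$ by $C'$.

For every legal $\beta$, the assignment $\alpha$ enters the chosen subtree and reaches a leaf whose constraint $C$ it falsifies. In the new tree $\beta$ reaches the same leaf, and it falsifies $C'$ by (R2).
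\end{proof}

The matching upper bounds come from the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:upper}
Let the variables of an unsatisfiable CSP $F$ be distinct points of $[n]^2$, and let the variables of each constraint lie in a block $\{i,i+1\}\times\{j,j+1\}$. Then $F$ has a contradiction search tree of depth at most $4n$. In particular, $S_T(F)\le k^{4n+1}$ if the alphabet has size $k\ge2$.
\end{lemma}

\subsection{Sperner's lemma}

Let $n\ge2$. In suitable affine coordinates, the standard triangulation with $n$ points on a side has the vertex set $V_n=\{(i,j):1\le i\le j\le n\}$. Its \emph{small triangles} are the subsets of $V_n$ of the form
\[
\{(i,j),(i+1,j),(i+1,j+1)\}\quad\text{or}\quad\{(i,j),(i,j+1),(i+1,j+1)\}.
\]
The variables of $\phi_n$ are the vertices, and the values are red, green and blue. Red is forbidden on the side $i=1$, green on the side $j=n$, and blue on the side $i=j$. Thus the corners get three different colors, and each side uses only the colors of its ends. Write $D_n(p)$ for the set of colors permitted at $p$. For each small triangle there is a constraint that forbids it to be \emph{trichromatic}, that is, to carry all three colors. Sperner's lemma~\cite{Sperner} states that every legal coloring has a trichromatic small triangle, so $\phi_n$ is unsatisfiable.

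\begin{theorem}\label{thm:sperner}
For all $n\ge2$ we have $2^{\lfloor(n-2)/4\rfloor}\le L(\phi_n)\le S_T(\phi_n)\le3^{4n+1}$.
\end{theorem}

The upper bound is Lemma~\ref{lem:upper}. The lower bound is trivial for $n\le5$ and follows for larger $n$ by induction from the next lemma.

\begin{lemma}\label{lem:sperner}
$L(\phi_n)\ge2L(\phi_{n-4})$ for all $n\ge6$.
\end{lemma}

\begin{figure}[ht]
\[
\begin{array}{c|c|c}
\beta_1&\beta_2&\beta_3\\ \hline
\beta_4&\beta_5&\beta_6\\ \hline
\beta_7&\beta_8&\beta_9
\end{array}
\qquad\longmapsto\qquad
\begin{array}{c|ccc|c}
\beta_1&\beta_2&\beta_2&\beta_2&\beta_3\\ \hline
\beta_4&\beta_5&\beta_5&\beta_5&\beta_6\\
\beta_4&\beta_5&\boxed{v}&\beta_5&\beta_6\\
\beta_4&\beta_5&\beta_5&\beta_5&\beta_6\\ \hline
\beta_7&\beta_8&\beta_8&\beta_8&\beta_9
\end{array}
\]
\caption{Stretching a coloring and planting $v$ at a vertex far from the sides.}\label{fig}
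\end{figure}

\begin{proof}
Fix a vertex $c=(a,b)$ and a color $v\in D_n(c)$. Choose a contraction $f\colon[n]\to[n-4]$ that merges every pair $\{i,i+1\}$ containing $a$ or $b$; there are at most four such pairs. Define $\pi\colon V_n\to V_{n-4}$ by $\pi(i,j)=(f(i),f(j))$. This map sends each side to the corresponding side, so $D_{n-4}(\pi(p))\subseteq D_n(p)$. It sends each small triangle onto a small triangle or onto at most two points. It sends every neighbor of $c$ to $\pi(c)$.

Given a legal coloring $\beta$ of $V_{n-4}$, put
\[
\alpha(c)=v,\qquad \alpha(p)=\beta(\pi(p))\quad\text{for }p\ne c.
\]
Then $\alpha$ is legal and (R1) holds. A small triangle that contains $c$ is not trichromatic, since its other two vertices both have the color $\beta(\pi(c))$. If any other small triangle $\Delta$ is trichromatic under $\alpha$, then $\pi(\Delta)$ carries three colors under $\beta$, so it is a trichromatic small triangle. This is (R2).

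Thus every permitted color can be planted at every vertex $c$, and the resulting colorings satisfy all constraints that involve $c$. Both assumptions of Lemma~\ref{lem:double} follow.
\end{proof}

A deterministic query algorithm that finds a trichromatic triangle in every legal coloring is a test tree with at most three children per node. It therefore makes at least $\log_3L(\phi_n)=\Omega(n)$ queries in the worst case, which recovers the bound of~\cite{CS}.

\subsection{Arrows}

An \emph{arrow} is one of the eight nonzero vectors in $\{-1,0,1\}^2$. Ordered by direction, the arrows form a cycle on which the straight and diagonal types alternate. Two arrows are \emph{close} if they differ by at most $45^\circ$, that is, if they are equal or consecutive on the cycle.

Let $n\ge2$. The variables of $\psi_n$ are the cells $p\in[n]^2$, and the values are arrows. No arrow may point off the board, so the arrows permitted at $p$ form the set
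\[
D_n(p)=\{w: p+w\in[n]^2\}.
\]
For each two \emph{adjacent} cells, meaning cells with a common edge, there is a constraint that their arrows be close. The set $D_n(p)$ is the whole cycle, an arc of five arrows, or an arc of three arrows. In every case it contains both types, and any two of its arrows are joined inside it by a path of at most four steps.

\begin{proposition}\label{prop:unsat}
For all $n\ge2$, no assignment satisfies $\psi_n$.
\end{proposition}

As observed in~\cite{IMOS}, this is a consequence of Brouwer's theorem. The derivation is in Appendix~\ref{app}.

\begin{theorem}\label{thm:arrows}
For all $n\ge2$ we have $2^{\lfloor(n-2)/8\rfloor}\le L(\psi_n)\le S_T(\psi_n)\le8^{4n+1}$. In particular, the least depth of a contradiction search tree for $\psi_n$ is $\Omega(n)$.
\end{theorem}

Again the upper bound is Lemma~\ref{lem:upper}. The lower bound is trivial for $n\le9$, and the induction step is as follows.

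\begin{lemma}\label{lem:arrows}
$L(\psi_n)\ge2L(\psi_{n-8})$ for all $n\ge10$.
\end{lemma}

\begin{proof}
Fix a cell $c=(a,b)$, and for $p=(i,j)$ let $r(p)=|i-a|+|j-b|$. Choose contractions $f,g\colon[n]\to[n-8]$ such that $f(i)=f(a)$ for $|i-a|\le4$ and $g(j)=g(b)$ for $|j-b|\le4$. Put $\pi(i,j)=(f(i),g(j))$. This map sends each side to the corresponding side, so $D_{n-8}(\pi(p))\subseteq D_n(p)$. It sends adjacent cells to equal or adjacent cells. It sends every $p$ with $r(p)\le4$ to $\pi(c)$.

Let $D=D_{n-8}(\pi(c))$ and fix $v\in D$. For each $w\in D$ take a shortest path from $v$ to $w$ inside $D$. Insert back-and-forth pairs of steps inside $D$ until there are three or four steps. If there are three, repeat $v$ at the start. This gives arrows
\[
v=h_0(w),\quad h_1(w),\quad h_2(w),\quad h_3(w),\quad h_4(w)=w
\]
in $D$, each close to the next. For example, if $v$ is $\rightarrow$ and $w$ is $\nearrow$, we may take $\rightarrow,\rightarrow,\nearrow,\rightarrow,\nearrow$. The type changes at each of the last three steps. Hence $h_2$ and $h_4$ always preserve the type, while $h_1$ and $h_3$ always switch it.

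Given a legal assignment $\beta$ of $\psi_{n-8}$, put
\[
\alpha(p)=\begin{cases}
h_{r(p)}\bigl(\beta(\pi(c))\bigr)&\text{if }r(p)\le4,\\
\beta(\pi(p))&\text{if }r(p)\ge4.
\end{cases}
\]
The two lines agree when $r(p)=4$. In both, $\alpha(p)\in D_{n-8}(\pi(p))$, so $\alpha$ is legal. The value $\alpha(c)=v$ is a constant, and each of $h_1,\dots,h_4$ keeps the two types apart, so (R1) holds.

Consider adjacent cells $p$ and $p'$, named so that $r(p')=r(p)+1$. If $r(p)\le3$, their arrows are successive terms of one of the sequences above, so they are close. Otherwise their arrows are $\beta(\pi(p))$ and $\beta(\pi(p'))$. If these are not close, then $\pi(p)$ and $\pi(p')$ are distinct, hence adjacent, and $\beta$ falsifies their constraint. This is (R2).

Thus every arrow of $D$ can be planted at $c$, and the resulting assignments satisfy all constraints that involve $c$. Since $D$ contains both types, Lemma~\ref{lem:double} applies.
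\end{proof}

\appendix
\section{Proofs from Section~\ref{sec:lower}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:unsat}]
Brouwer's theorem~\cite{Brouwer} states that a continuous map of a closed square to itself has a fixed point. Suppose that $\alpha$ satisfies $\psi_n$. Cut each unit square of $[1,n]^2$ along a diagonal, and extend $\alpha$ affinely to each triangle. The continuous map $p\mapsto p+\alpha(p)$ sends the integer points into $[1,n]^2$, so by convexity it sends the whole square into itself. Hence $\alpha$ vanishes somewhere. But the three arrows of a triangle all have positive inner product with the arrow at its right angle, so no convex combination of them is zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We prove the following by induction on $s$. Suppose that no assignment extending the answers received so far satisfies a set $\mathcal C$ of constraints. Suppose also that the unqueried variables of $\mathcal C$ lie in a rectangle with at most $s$ rows and at most $s$ columns. Then $4s$ further queries suffice to find a falsified constraint. The lemma is the case $s=n$, with $\mathcal C$ the set of all constraints.

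If $\mathcal C$ has no unqueried variables, as happens for $s=0$, one of its constraints is already falsified. Otherwise query the remaining variables in a middle row and a middle column of the rectangle. This takes at most $2s$ queries, and we stop if a constraint is falsified. What is left consists of at most four rectangles with at most $\lfloor s/2\rfloor$ rows and columns each, and no constraint meets two of them. For at least one of these rectangles, the constraints of $\mathcal C$ that have an unqueried variable in it cannot all be satisfied by extending the answers. Indeed, satisfying values for the separate rectangles would otherwise combine to satisfy $\mathcal C$. Apply the induction hypothesis to those constraints. The total number of queries is at most $2s+4\lfloor s/2\rfloor\le4s$.

A $k$-ary tree of depth at most $4n$ has at most $k^{4n+1}$ nodes when $k\ge2$, so the bound on $S_T(F)$ follows from Proposition~\ref{prop:trees}.
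\end{proof}

\end{document}
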